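# Exponential Lower Bounds for Proximal Newton-Type Methods on One-Component Sparse PCA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Proximal gradient and proximal Newton-type methods on the Stiefel manifold find an $\epsilon$-stationary point in $O(\epsilon^{-2})$ iterations. We show that this bound is tight, up to logarithmic factors, already for $\ell_1$-penalized sparse PCA with one component. For every large $m$ we construct an instance with $n=36m+7$ variables and bounded Lipschitz constants, together with a ball of initial points of radius $n^{-O(1)}$. Two lower bounds hold from these points, for the normalization retraction and stepsizes at most one. First, any method that decreases a convex proximal model on the tangent space, and never exceeds its initial objective value, is still $n^{-O(1)}$ above the optimal value after $2^m$ iterations. The positive semidefinite Hessian approximations are arbitrary. Second, if the model Hessians are uniformly positive definite and bounded, the subproblems are solved exactly, and a sufficient decrease condition with bounded memory holds, then $\epsilon^{-2}/\mathrm{polylog}(1/\epsilon)$ iterations are needed in dimension $n=O(\log(1/\epsilon))$. The first bound applies to ManPG, ManPQN and ARPQN, and the second also applies to ARPN.

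## 1 Introduction

Sparse principal component analysis (sparse PCA) is a standard test problem for composite optimization over the Stiefel manifold $\mathrm{St}(n,r)$. We study its simplest case, $r=1$:
$$
\min_{x\in\mathcal M}\ F(x):=f(x)+h(x),\qquad f(x)=-\|Ax\|^2,\quad h(x)=\mu\|x\|_1, \tag{1.1}
$$
where $\mathcal M=\mathrm{St}(n,1)$ is the unit sphere.

Proximal-type methods for such problems fall into three groups. Those in the first group obtain a search direction from the convex subproblem
$$
\min_{V\in \mathrm T_{x_k}\mathcal M}\ \phi_k(V):=\langle\nabla f(x_k),V\rangle+\tfrac12\langle \mathbb H_kV,V\rangle+h(x_k+V). \tag{1.2}
$$
The operator $\mathbb H_k$ is a multiple of the identity in ManPG [2], a quasi-Newton operator in ManPQN [3], and an adaptively regularized quasi-Newton operator in the ARPQN method of Wang and Yang [1]. The second group replaces $h(x_k+V)$ by $h(\mathbf R_{x_k}(V))$, where $\mathbf R$ is a retraction. It contains the method of Huang and Wei [4] and the ARPN method of [1]. The third group adds Newton corrections based on the active set [5, 6] and is not treated here.

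By [1, Theorem 3.3], ARPQN produces a direction with $\|V_k\|\le\epsilon$ within $O(\epsilon^{-2})$ iterations. This is the same order as for ManPG. One may hope that a better choice of $\mathbb H_k$, or the special form of (1.1), gives a better bound.

Known lower bounds of order $\epsilon^{-2}$ leave this possibility open. Cartis et al. [7] interpolate a function through prescribed iterates. The oracle bounds of Carmon et al. [8], and the fixed-dimensional bound in [9], concern general smooth functions. Hamaguchi et al. [10] recently obtained $\Omega(\epsilon^{-2})$ oracle bounds for composite problems with a quadratic smooth part. There either the quadratic or the convex term is hidden from the algorithm. In (1.1), $h$ is known and $n$ gradients determine $f$, so an oracle argument cannot give more than $n$ iterations.

Lower bounds based on long paths do not need hidden data. Examples are the Klee–Minty cube [11], the Lasso paths of Mairal and Yu [12], and Jarre's theorem [13] that piecewise linear descent paths for Nesterov's quartic Chebyshev–Rosenbrock function have exponentially many segments. The last of these is the closest precedent for our first result. In a related direction, Fearnley et al. [14] prove that computing KKT points of box-constrained quadratic programs is CLS-complete.

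In this paper we construct instances of (1.1) whose sublevel set is a narrow valley of length about $2^m$ and slope about $2^{-m}$, where $n=O(m)$. For runs that start near the top of the valley, with the normalization retraction and stepsizes at most one, we prove the following.

* No choice of $\mathbb H_k\succeq0$ in (1.2) avoids exponentially many iterations, provided that $F(x_k)\le F(x_0)$ throughout. This holds even if $\mathbb H_k$ is chosen with knowledge of the solution (Theorem 5.1).
* Under the usual bounds on $\mathbb H_k$ and a sufficient decrease condition, ARPQN and ARPN need $\epsilon^{-2}/\mathrm{polylog}(1/\epsilon)$ iterations with $n=O(\log(1/\epsilon))$. Thus the exponent in [1, Theorem 3.3] cannot be lowered for (1.1), even at the price of a factor polynomial in $n$ (Theorem 5.2).

The idea of a function that falls substantially along a curve of nearly critical points goes back to Whitney [15]. We first realize it by a quadratic function on an orthant. The main difficulty is the passage to the sphere: the multiplier of the constraint and the $\ell_1$ term perturb the valley by far more than its slope. We remove these perturbations by adding $O(m)$ coordinates which place the valley exponentially close to a sphere. This step uses the folding identity for the square function from Yarotsky [16]; see also Ben-Tal and Nemirovski [17]. Quadratic penalties for piecewise linear gates are also used in [14].

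Section 2 describes the methods covered. Section 3 constructs the quadratic program, and Section 4 turns it into an instance of (1.1). Section 5 proves the two lower bounds, and Section 6 discusses their scope.

## 2 Notations and Preliminaries

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\mathbf 1$ for the all-ones vector, and $w_\pm\ge0$ for the positive and negative parts of a vector $w$. The tangent space is $\mathrm T_x\mathcal M=x^\perp$, with orthogonal projection $\mathrm{Proj}_x$. Throughout,
$$
\mathbf R_x(V)=\frac{x+V}{\|x+V\|}.
$$
For $r=1$ this is the polar, SVD and QR retraction, and $\|\mathbf R_x(V)-x\|\le\|V\|$. Let $F^*=\min_{\mathcal M}F$ and
$$
\operatorname{res}(x):=\min\{\|\nabla f(x)+\xi-\lambda x\|:\ \xi\in\partial h(x),\ \lambda\in\mathbb R\}.
$$
An instance is *normalized* if $\|A\|^2\le2$ and $\mu=n^{-1/2}$. Then $\nabla f$ is $4$-Lipschitz, $h$ is $1$-Lipschitz, and $F$ is $5$-Lipschitz on the unit ball.

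We consider sequences $x_{k+1}=\mathbf R_{x_k}(\alpha_kV_k)$ with $V_k\in\mathrm T_{x_k}\mathcal M$ and $0\le\alpha_k\le1$, under one of two assumptions.

**Assumption 2.1.** For every $k$, we have $F(x_k)\le F(x_0)$, and $\phi_k(V_k)\le\phi_k(0)$ for some $\mathbb H_k\succeq0$.

This covers ManPG, ManPQN and ARPQN with any positive semidefinite update and any line search memory. By convexity, it implies that $x=x_k$ and $D=\alpha_kV_k$ satisfy
$$
\langle\nabla f(x),D\rangle+h(x+D)\le h(x). \tag{2.1}
$$

**Assumption 2.2.** There are constants $\kappa_1,\kappa_2,\sigma>0$ and an integer $\ell\ge0$ such that:

* (A.1) $\kappa_1I\preceq\mathbb H_k\preceq\kappa_2I$ on $\mathrm T_{x_k}\mathcal M$ for all $k$.
* (A.2) $F(x_{k+1})\le\max_{\max\{0,k-\ell\}\le j\le k}F(x_j)-\sigma\|V_k\|^2$ for all $k$.
* (A.3) Either every $V_k$ solves (1.2), or $\ell=0$ and every $V_k$ solves (1.2) with $h(\mathbf R_{x_k}(V))$ in place of $h(x_k+V)$.

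**Remark 1.** Suppose the quasi-Newton operators of ARPQN have eigenvalues in a fixed compact subinterval of $(0,\infty)$, as assumed in [1]. By [1, Lemma 3.4 and Theorem 3.1], its regularization parameters are bounded above and its stepsizes are bounded below. On normalized instances these bounds do not depend on $n$. Hence Assumption 2.2 holds with constants independent of $n$. The same is true of ARPN with exact Hessians, by its eigenvalue safeguard and the corresponding bounds in [1, Lemma 4.3 and Theorem 4.1].

**Definition 2.1.** A point $w\ge0$ is an *$\eta$-KKT point* of a smooth function $G$ if $\partial_aG(w)\ge-\eta$ for every coordinate $a$, and $\partial_aG(w)\le\eta$ whenever $w_a>0$.

At such a point,
$$
\langle\nabla G(w),e\rangle\ge-\eta\|e\|_1\quad\text{for every $e$ that is negative only where } w>0. \tag{2.2}
$$

The construction depends on an integer $m$ and a small number $\tau>0$. We set
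$$
\delta=\tau^42^{-m},\qquad M=\tau^{-10},\qquad \nu=\tau^{-15}. \tag{2.3}
$$
The notation $a\lesssim b$ means $a\le m^cb$ for an absolute constant $c$, which in particular is independent of $\tau$. We write $O^*(b)$ for a quantity whose absolute value is $\lesssim b$. Only finitely many such constants occur. We take $\tau=m^{-c_0}$ with an absolute constant $c_0$ sufficiently large compared with all of them, and then take $m$ so large that $2^{-m}\le\tau^4$.

## 3 A Quadratic Program with a Long Valley

In this section we encode the depth-first traversal of a binary tree of depth $m$ with $6m+2$ nonnegative variables.

### 3.1 The Path

The variables are indexed by *symbols* of two kinds. The *heads* are $\mathsf a_j,\mathsf d_j$ for $0\le j\le m$ and $\mathsf b_j,\mathsf c_j$ for $1\le j\le m$. The *labels* are $\mathsf L_j,\mathsf R_j$ for $1\le j\le m$. The subscript is the *level*. Define lists of sets of symbols by
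$$
\mathcal T_0=(\{\mathsf a_0\},\{\mathsf d_0\}),\qquad
\mathcal T_j=\big(\{\mathsf a_j\},\ \mathcal T_{j-1}+\mathsf L_j,\ \{\mathsf b_j\},\ \{\mathsf c_j\},\ \mathcal T_{j-1}+\mathsf R_j,\ \{\mathsf d_j\}\big),
$$
where $+$ adds the label to each set of the list. Write $\mathcal T_m=(Z_1,\dots,Z_N)$, so that $N=6\cdot2^m-4$.

Each *state* $Z_s$ consists of one head and one label of each higher level, and every such set occurs exactly once. Consecutive states differ by one of the following *moves*. The first five have level $j\ge1$, and the last has level $0$:
$$
\mathsf a_j\to\mathsf L_j\mathsf a_{j-1},\quad
\mathsf L_j\mathsf d_{j-1}\to\mathsf b_j,\quad
\mathsf b_j\to\mathsf c_j,\quad
\mathsf c_j\to\mathsf R_j\mathsf a_{j-1},\quad
\mathsf R_j\mathsf d_{j-1}\to\mathsf d_j,\quad
\mathsf a_0\to\mathsf d_0. \tag{3.1}
$$
Each move occurs with every choice of the labels of higher level. Let $z_s$ be the indicator vector of $Z_s$. The *path* is the union of the edges $[z_s,z_{s+1}]$.

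Two symbols *conflict* if no set $Z_s\cup Z_{s+1}$ contains both. Put $Z_s^\pm=Z_{s\pm1}\setminus Z_s$, with $Z_1^-=Z_N^+=\emptyset$.

For a vector $y$ indexed by symbols, the *mass* of a set is the sum of the corresponding coordinates. Let $\mathrm{hd}_j(y)$ and $\mathrm{lb}_j(y)$ be the masses of the heads and of the labels of level $j$, with $\mathrm{lb}_0=0$ and $\mathrm{lb}_{m+1}=1$. The affine functions
$$
\rho_j(y)=\mathrm{lb}_j(y)+\mathrm{hd}_j(y)-\mathrm{lb}_{j+1}(y),\qquad 0\le j\le m,
$$
vanish on the path. They satisfy
$$
\sum_j\mathrm{hd}_j=1+\sum_j\rho_j,\qquad \mathrm{lb}_i=\sum_{j<i}(\mathrm{hd}_j-\rho_j). \tag{3.2}
$$

**Lemma 3.1.** *The following statements hold.*

1. *Every symbol outside $Z_s\cup Z_s^-\cup Z_s^+$ conflicts with some symbol of $Z_s$.*
2. *Every symbol of $Z_s^-$ conflicts with every symbol of $Z_s^+$.*
3. *If no symbol of $Z_{s'}$ conflicts with a symbol of $Z_s$, then $|s-s'|\le1$.*
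4. *If $d$ is supported on $Z_s\cup Z_{s+1}$ and vanishes at one symbol of the corresponding move, then $\|d\|_\infty\le\|\rho(d)-\rho(0)\|_1$.*

*Proof.* By (3.1), a head of level $j$ conflicts with every other head, and with every label of level at most $j$, unless the two appear in a common move.

(1) Let the head of $Z_s$ have level $j$, and let $\mathsf x\notin Z_s$ conflict with no symbol of $Z_s$. Since $\mathsf L_i$ and $\mathsf R_i$ conflict, $\mathsf x$ is not a label of level above $j$. Hence it appears in a move together with the head.

If this move has level $j$, the head alone forms one side of it. If it has level $j+1$, then $\mathsf x$ is its head of level $j+1$. This head conflicts with the label of level $j+1$ that is absent from the move, so $Z_s$ contains the label that is present. In both cases the move can be applied to $Z_s$, forwards or backwards, and $\mathsf x\in Z_s^-\cup Z_s^+$.

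(2) For $1<s<N$ the possibilities are as follows.

| head of $Z_s$ | $Z_s^-$ | $Z_s^+$ |
|---|---|---|
| $\mathsf a_j$ | $\{\mathsf a_{j+1}\}$ or $\{\mathsf c_{j+1}\}$ | $\{\mathsf L_j,\mathsf a_{j-1}\}$, or $\{\mathsf d_0\}$ if $j=0$ |
| $\mathsf b_j$ | $\{\mathsf L_j,\mathsf d_{j-1}\}$ | $\{\mathsf c_j\}$ |
| $\mathsf c_j$ | $\{\mathsf b_j\}$ | $\{\mathsf R_j,\mathsf a_{j-1}\}$ |
| $\mathsf d_j$ | $\{\mathsf R_j,\mathsf d_{j-1}\}$, or $\{\mathsf a_0\}$ if $j=0$ | $\{\mathsf b_{j+1}\}$ or $\{\mathsf d_{j+1}\}$ |

No move meets both $Z_s^-$ and $Z_s^+$, so the observation at the start of the proof applies to each pair.

(3) By (1) and (2), $Z_{s'}$ lies in $Z_s\cup Z_s^-$ or in $Z_s\cup Z_s^+$. Each of these sets has at most two heads and at most one label per level. So it contains no state other than $Z_s$ and the neighbouring one.

(4) Let $\rho^0=\rho(d)-\rho(0)$, and let the move have level $j$. For $i>j$, the coordinate of $d$ at the label of level $i$ is $\sum_{l\ge i}\rho^0_l$. For any two symbols of the move, the sum or the difference of their coordinates is one of $\sum_{l\ge j}\rho^0_l$, $\sum_{l\ge j-1}\rho^0_l$ and $\rho^0_{j-1}$. The bound follows. ∎

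### 3.2 The Objective Function

We need a quadratic function that falls by at least $2^m$ along the path, although its partial derivatives in the variables of the current edge are only $O(m)$.

Let $\omega_0=1$ and $\omega_j=2^{j-1}$, so that $\omega_j=\sum_{l<j}\omega_l$ for $j\ge1$. Let $\beta_l(y)$ be the mass of the set consisting of $\mathsf L_l$ and $\mathsf b_l$ (if $l\ge1$), all $\mathsf a_i$ with $i\ge l$, and all $\mathsf c_i$ with $i>l$. Define
$$
T_0(y)=\sum_{l=0}^m\omega_l\beta_l(2-\beta_l)-2\sum_{j=1}^m\omega_j\,y(\mathsf b_j)y(\mathsf c_j)-y(\mathsf a_0)y(\mathsf d_0),
\qquad T=(2m+2)T_0+\psi .
$$
Here $\psi$ is linear, with coefficient $j$ at $\mathsf a_j$ and $\mathsf c_j$, coefficient $2m+1-j$ at $\mathsf b_j$ and $\mathsf d_j$, and coefficient $0$ at the labels. All coefficients of $T$ are $O^*(2^m)$, and $T(0)=0$.

**Lemma 3.2.** *If $y\in[z_s,z_{s+1}]$, then $|\partial_{\mathsf x}T(y)|\le4m+3$ for all $\mathsf x\in Z_s\cup Z_{s+1}$, and $\langle\nabla T(y),z_{s+1}-z_s\rangle\le-1$.*

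*Proof.* Restrict $T_0$ to the vectors supported on $Z_s\cup Z_{s+1}$. The term $\beta_l(2-\beta_l)$ has zero gradient on the edge if the restricted $\beta_l$ is identically zero or equals $1$ on the edge. This is the case for all $l$ above the level of the move. For the four moves with three symbols it is the case for every $l$, and the product terms are absent.

For $\mathsf b_j\to\mathsf c_j$, call the two coordinates $b$ and $c$. The remaining terms add up to $\omega_j(b+c)(2-b-c)$, whose gradient vanishes when $b+c=1$.

For $\mathsf a_0\to\mathsf d_0$, with coordinates $a$ and $d$, the remaining terms are $a(2-a-d)$. Their gradient on the edge is $(d,-a)$, so their derivative along the edge is $-1$.

Finally, $\psi$ increases by $2m+1$ on this last move and decreases by at least $1$ on every other move. ∎

Let $\Pi(y)$ be the sum of $y(\mathsf x)y(\mathsf x')$ over all unordered conflicting pairs, and define
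$$
P_1=\|\rho\|^2+\tau\Pi,\qquad \Phi=\|\rho\|^2+\Pi,\qquad G_1=P_1+\delta T .
$$
On the nonnegative orthant, $\Phi\le P_1/\tau$.

### 3.3 Approximate KKT Points

We call $s$ a *stage* of $y\ge0$ if $y(\mathsf x)\ge1/(20m)$ for all $\mathsf x\in Z_s$.

**Lemma 3.3.** *Suppose $y\ge0$ and $P_1(y)\le\tau^2$. Then $y$ has a stage. For every stage $s$ there is a point $\bar y$ on an edge incident to $z_s$ such that, with $\Phi=\Phi(y)$,*
$$
\|y-\bar y\|\lesssim\sqrt\Phi,\qquad \bar y\le\tfrac32y,\qquad |\langle\nabla T(y),y-\bar y\rangle|\lesssim\sqrt\Phi+2^m\Phi. \tag{3.3}
$$

*Proof.* By (3.2), some head has mass at least $1/(6m)$, and $\mathrm{lb}_i\ge1/(10m)$ at every higher level $i$. Choosing the heavier label at each of these levels gives a stage.

Let $s$ be any stage. Let $\Sigma^\pm$ be the masses of $Z_s^\pm$, and let $\Sigma^0$ be the mass outside $Z_s\cup Z_s^-\cup Z_s^+$. Lemma 3.1(1)–(2) gives
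$$
\Sigma^0\le20m\,\Pi,\qquad \Sigma^-\Sigma^+\le\Pi. \tag{3.4}
$$
Assume that $s<N$ and $\Sigma^-\le\Sigma^+$. The remaining case is symmetric. Put
$$
t=\min_{\mathsf x\in Z_s^+}y(\mathsf x),\qquad \bar y=z_s+t(z_{s+1}-z_s),\qquad d=y-\bar y .
$$
The part of $d$ outside $Z_s\cup Z_{s+1}$ has $\ell_1$ norm $\Sigma^0+\Sigma^-\lesssim\sqrt\Phi$. The other part vanishes at a symbol of the move. Since $\rho(\bar y)=0$, Lemma 3.1(4) yields $\|d\|\lesssim\sqrt\Phi$.

As $\Phi\le\tau$, we get $\frac12y\le\bar y\le\frac32y$ on $Z_s$. In particular $t<1$, so $\bar y$ lies on the edge. Outside $Z_s$ we have $\bar y\le y$ by construction.

By Lemma 3.2, the partial derivatives of $T$ at $\bar y$ are $O^*(1)$ on $Z_s\cup Z_{s+1}$. Applying the same lemma at $z_s$ to the preceding edge shows that they are $O^*(1+2^mt)$ on $Z_s^-$. The others are $O^*(2^m)$. Since $t\le\Sigma^+$, (3.4) gives $|\langle\nabla T(\bar y),d\rangle|\lesssim\sqrt\Phi+2^m\Phi$. Replacing $\nabla T(\bar y)$ by $\nabla T(y)$ adds $O^*(2^m\|d\|^2)$. ∎

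The next lemma gives an error bound and shows that the valley has no resting point before its end.

**Lemma 3.4.** *Suppose $y$ is an $\eta$-KKT point of $G_1$ and $P_1(y)\le\tau^2$. Then*
$$
\sqrt{P_1(y)}\lesssim(\eta+\delta)/\sqrt\tau,\qquad \sqrt{\Phi(y)}\lesssim(\eta+\delta)/\tau. \tag{3.5}
$$
*If $y$ has a stage $s<N$, then $\eta>\delta/10$.*

*Proof.* Let $\bar y$ be as in Lemma 3.3, and differentiate $P_1$ at $y$ along $y-\bar y$. The term $\rho_j^2$ contributes $2\rho_j^2$. For a conflicting pair, $\bar y$ vanishes at one of the two symbols, say $\mathsf x$. The product then contributes
$$
y(\mathsf x)\big(2y(\mathsf x')-\bar y(\mathsf x')\big)\ge\tfrac12y(\mathsf x)y(\mathsf x').
$$
Thus $\langle\nabla P_1(y),y-\bar y\rangle\ge\frac12P_1$. By (2.2) with $e=\bar y-y$, and by (3.3),
$$
P_1\lesssim(\eta+\delta)\sqrt\Phi+\tau^4\Phi\le(\eta+\delta)\sqrt{P_1/\tau}+\tau^3P_1 .
$$
This proves (3.5).

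Now suppose that $s<N$ is a stage and $\eta\le\delta/10$. For $\mathsf x\notin Z_s\cup Z_s^-\cup Z_s^+$, Lemma 3.1(1) and (3.5) give
$$
\partial_{\mathsf x}G_1(y)\ge\frac{\tau}{20m}-O^*(\|\rho\|+\tau^4)>\eta,
$$
so $y(\mathsf x)=0$. On the remaining coordinates, $\Pi=\Sigma^-\Sigma^+$. Moreover, $\rho$ is constant along the direction of any edge. We distinguish two cases.

*Case 1: $s>1$ and $y>0$ on $Z_s^-$.* Take $e=z_s-z_{s-1}$. By (3.3) and (3.5), the distance from $y$ to $[z_{s-1},z_s]$ is $\lesssim\Sigma^++\delta/\tau$. Lemma 3.2 gives
$$
\langle\nabla G_1(y),e\rangle\le-\tau\Sigma^+-\delta+O^*\big(\tau^4(\Sigma^++\delta/\tau)\big)\le-\delta/2 .
$$

*Case 2: otherwise.* Either $\Sigma^-=0$, or $Z_s^-$ consists of $\mathsf d_{j-1}$ and a label of level $j$, one of which has mass zero. In the latter case the table shows that $\Sigma^-=|\rho_{j-1}|$. Hence $\Sigma^-\lesssim\delta/\sqrt\tau$, and the distance from $y$ to $[z_s,z_{s+1}]$ is $\lesssim\delta/\tau$. With $e=z_{s+1}-z_s$,
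$$
\langle\nabla G_1(y),e\rangle\le2\tau\Sigma^--\delta+O^*(\tau^3\delta)\le-\delta/2 .
$$

In both cases $\|e\|_1\le3$, and $e$ is negative only where $y>0$. This contradicts (2.2). ∎

## 4 A Sparse PCA Instance

### 4.1 Placing the Path near a Sphere

Let $\pi_1=\pi_2$ be the mass of the heads $\mathsf a_j,\mathsf c_j$ with $j$ even and $\mathsf b_j,\mathsf d_j$ with $j$ odd. Every move contains exactly one of these heads. Let $\pi_3$ be the mass of the heads of odd level. It varies exactly on the moves with three symbols, and equals $0$ or $1$ on the others.

On an edge with parameter $t$, each varying coordinate contributes $t(1-t)$ to $\mathbf 1^Ty-\|y\|^2$. Therefore, on the path,
$$
\|y\|^2=\mathbf 1^Ty-\sum_{l=1}^3\pi_l(1-\pi_l),\qquad 0\le\pi_l\le1. \tag{4.1}
$$

We express the three squares in (4.1) linearly, up to an exponentially small error, by repeated folding. For $1\le l\le3$ and $1\le i\le m$, introduce variables $p_{li},q_{li}\ge0$ and put
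$$
t_{l0}=\pi_l(y),\qquad t_{li}=p_{li}+q_{li},\qquad e_{li}=p_{li}-q_{li}-(t_{l,i-1}-2^{-i}).
$$
Let $u=(y,p,q)\in\mathbb R^{12m+2}$. Suppose that $y$ is on the path and that all $e_{li}$ and $p_{li}q_{li}$ vanish. Then
$$
t_{li}=|t_{l,i-1}-2^{-i}|\le2^{-i},\qquad p_{li}^2+q_{li}^2=t_{li}^2,\qquad t_{l,i-1}^2-t_{li}^2=2^{1-i}t_{l,i-1}-4^{-i}.
$$
So each $t_{li}^2$ equals $t_{lm}^2$ plus an affine function of $u$. Together with (4.1), this gives a vector $g$ and a number $g_0$, both $O^*(1)$, such that at all these points
$$
\|u\|^2=\langle g,u\rangle+g_0+O^*(4^{-m}). \tag{4.2}
$$

Next we move the centre of this sphere to the origin and prescribe the sum of the coordinates. For a coordinate $a$ of $y$, let $\varepsilon_a=\delta\,\partial_aT(0)/\nu$. For the other coordinates of $u$, let $\varepsilon_a=0$. Since $\varepsilon_a$ is small, we can choose $\gamma_a^\pm\in[\frac12,\sqrt5]$ and then $3\le o_a^\pm\lesssim1$ such that
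$$
1+\gamma_a^+-\gamma_a^-=\varepsilon_a,\qquad (\gamma_a^+)^2+(\gamma_a^-)^2=5,\qquad o_a^+\gamma_a^+-o_a^-\gamma_a^-=-3g_a. \tag{4.3}
$$
Introduce variables $v_a^\pm$, write $w=(u,v)\in\mathbb R^{36m+6}$, and define
$$
P_2(w)=\sum_{l,i}\big(e_{li}^2+4p_{li}q_{li}\big)+\sum_{a,\pm}\big(v_a^\pm-o_a^\pm\mp\gamma_a^\pm u_a\big)^2,\qquad P=P_1+P_2,\qquad G=P+\delta T.
$$

Let $\Gamma$ be the set of $w\ge0$ with $y$ on the path and $P_2(w)=0$. Every point of the path has a unique lift to $\Gamma$, and $v_a^\pm>\frac12$ there. Let $w^\circ$ be the lift of $z_1$, and put $R_0=\|w^\circ\|$ and $S=\sum_{a,\pm}o_a^\pm$. Both numbers are $O^*(1)$. On $\Gamma$ we have $\|w\|^2=6\|u\|^2-6\langle g,u\rangle+\|o\|^2$. Hence (4.2) and (4.3) give
$$
\|w\|^2=R_0^2+O^*(4^{-m}),\qquad \nu(\mathbf 1^Tw-S)=\delta\langle\nabla T(0),y\rangle\qquad(w\in\Gamma). \tag{4.4}
$$

The added variables create no new resting points.

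**Lemma 4.1.** *Let $w\ge0$.*

1. *We have $\|w\|\lesssim1+\sqrt{P(w)}$ and $G(w)\ge\frac12P(w)-O^*(\tau^4)$.*
2. *Suppose $P(w)\le\tau^2$ and $w$ is an $\eta$-KKT point of $G$. Then $\operatorname{dist}(w,\Gamma)\lesssim(\eta+\delta)/\tau$. If $y$ has a stage $s<N$, then $\delta\lesssim\eta$.*

*Proof.* Since $p+q=|p-q|+2\min\{p,q\}$,
$$
\big|\,t_{li}-|t_{l,i-1}-2^{-i}|\,\big|\le|e_{li}|+2\sqrt{p_{li}q_{li}}. \tag{4.5}
$$

(1) The bound on $\|w\|$ follows from (3.2), (4.5) and the last sum in $P_2$. It implies $|\delta T|\lesssim\tau^4(1+P)$, which gives the bound on $G$.

(2) Compare $w$ with the lift of the point $\bar y$ from Lemma 3.3. Each fold is $1$-Lipschitz, so the errors in (4.5) only add up. Thus
$$
\operatorname{dist}(w,\Gamma)\lesssim\sqrt{\Phi(y)}+\sqrt{P_2(w)}. \tag{4.6}
$$
In particular $v>0$. Therefore each residual in the last sum of $P_2$ is at most $\eta/2$ in absolute value. After this sum is deleted from $G$, the point $u$ is a $6\eta$-KKT point.

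Fix $l$, drop it from the notation, and set $e_{m+1}=0$. The partial derivatives in $p_i$ and $q_i$ are
$$
2e_i+4q_i-2e_{i+1}\qquad\text{and}\qquad-2e_i+4p_i-2e_{i+1}.
$$
Use the first if $p_i>0$ and the second if $p_i=0$. In either case $2e_i\le6\eta+2|e_{i+1}|$. By symmetry the same bound holds for $-2e_i$, so $|e_i|\le3m\eta$ for all $i$. If $p_i$ and $q_i$ are both positive, adding the two derivatives gives $p_i+q_i\lesssim\eta$.

Hence $P_2(w)\lesssim\eta^2$, and $y$ is an $O^*(\eta)$-KKT point of $G_1$. Both claims now follow from Lemma 3.4 and (4.6). ∎

### 4.2 The Instance and Its Sublevel Set

Let $n=36m+7$. We first work on the sphere $\mathcal S\subset\mathbb R^n$ of radius $R_1=(M^2+R_0^2)^{1/2}$, whose points we write as $X=(M\theta,w)$. Let $\widehat G(\theta,w)$ be the quadratic form with $\widehat G(1,w)=G(w)$. Define
$$
\tilde f(X)=\widehat G(\theta,w)-\nu\theta\,\mathbf 1^Tw-\tfrac\nu2(M-S)\theta^2,\qquad
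\Psi(X)=\tilde f(X)+\nu\|X\|_1-\tfrac\nu2(M+S).
$$
Then $\tilde f$ is a quadratic form and $\Psi$ is even. For $\theta\ge0$, direct expansion gives
$$
\Psi(X)=\widehat G(\theta,w)+2\nu\theta\|w_-\|_1+B,\qquad B=\nu(1-\theta)\Big[\|w\|_1-S-\tfrac12(M-S)(1-\theta)\Big]. \tag{4.7}
$$
For $\theta>0$, the derivative $\partial_\theta\Psi$ is the affine function
$$
\Lambda(\theta,w)=\partial_\theta\widehat G(\theta,w)-\nu(\mathbf 1^Tw-S)+\nu(M-S)(1-\theta).
$$
On $\{1\}\times\Gamma$, the squares in $P$ have zero gradient, and its products do not involve $\theta$. Hence $\partial_\theta\widehat G=\delta\langle\nabla T(0),y\rangle$ there. By (4.4),
$$
\Lambda(1,w)=0\qquad(w\in\Gamma). \tag{4.8}
$$
This identity will make the multiplier of the sphere constraint negligible. We also record that on $\mathcal S$, for $\theta\ge0$,
$$
|1-\theta|\le|1-\theta^2|=\big|\|w\|^2-R_0^2\big|/M^2. \tag{4.9}
$$

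Let $X^\circ=(M,w^\circ)$, so that $\Psi(X^\circ)=\delta T(z_1)=O^*(\tau^4)$. Define
$$
\widetilde\Omega=\{X\in\mathcal S:\ \Psi(X)\le\Psi(X^\circ)+\tau^4\}.
$$

**Lemma 4.2.** *If $X\in\widetilde\Omega$ and $\theta\ge0$, then*
$$
\|w\|\lesssim1,\quad |1-\theta|\lesssim M^{-2},\quad \nu\|w_-\|_1\lesssim\tau^4,\quad P(w_+)\lesssim\tau^4,\quad \Psi(X)\ge G(w_+)-O^*(\tau^5).
$$

*Proof.* If $\|w\|\le R_0+2S$, then $|B|\lesssim\nu/M^2=\tau^5$ by (4.9). Otherwise $\theta<1$. Since $M\theta+\|w\|\ge M$, the bracket in (4.7) is then at least $\frac12\|w\|-S\ge0$. Thus $B\ge-O^*(\tau^5)$ in all cases.

If $\theta\le\frac12$, then $\|w\|\ge M/2$ and $B\ge\nu M/10=\tau^{-25}/10$, whereas $|\widehat G|\lesssim M^2=\tau^{-20}$. This is impossible on $\widetilde\Omega$. So $\frac12<\theta\le2$.

Replacing $w$ by $w_+$ changes $\widehat G$ by $O^*(M\|w_-\|_1)$, which is at most $\frac12\nu\|w_-\|_1$. Hence
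$$
\Psi(X)\ge\theta^2G(w_+/\theta)+\tfrac12\nu\|w_-\|_1-O^*(\tau^5).
$$
Lemma 4.1(1) now gives $P(w_+/\theta)\lesssim\tau^4$, $\nu\|w_-\|_1\lesssim\tau^4$ and $\|w\|\lesssim1$. By (4.9), $|1-\theta|\lesssim M^{-2}$. Replacing $\theta$ by $1$ in $P(w_+/\theta)$ and in $\theta^2G(w_+/\theta)$ therefore costs only $O^*(\tau^{20})$. ∎

For $X\in\widetilde\Omega$ with $\theta>0$, let $y$ denote the $y$-part of $w_+$, and let $s(X)$ be its least stage. Put $s(-X)=s(X)$. Note that $s(X^\circ)=1$.

**Lemma 4.3.** *If $X\in\widetilde\Omega$ and $s(X)<N$, then $\|\nabla\tilde f(X)+\nu\zeta-\lambda X\|>\tau\delta$ for all $\zeta\in\partial\|X\|_1$ and $\lambda\in\mathbb R$.*

*Proof.* Suppose not, and assume $\theta>0$. The first coordinate and the remaining coordinates give, respectively,
$$
\big|\Lambda(\theta,w)/M-\lambda M\theta\big|\le\tau\delta,\qquad
\big|\partial_a\widehat G(\theta,w)+\nu(\zeta_a-\theta)-\lambda w_a\big|\le\tau\delta. \tag{4.10}
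$$
Lemma 4.2 gives $|\Lambda|\lesssim\nu$, so $|\lambda|\lesssim\tau^5$. The second inequality then excludes $\zeta_a=-1$, and hence $w\ge0$.

Let $\eta$ be the least number for which $w$ is an $\eta$-KKT point of $G$. We have $\zeta_a\le1$, with equality when $w_a>0$. So (4.10) implies
$$
\eta\lesssim\tau\delta+\nu|1-\theta|+|\lambda|. \tag{4.11}
$$

Put $E=(\eta+\delta)/\tau$, and note that $E\ge4^{-m}$. By Lemma 4.1(2), $\operatorname{dist}(w,\Gamma)\lesssim E$. Then (4.4) and (4.9) give $|1-\theta|\lesssim E/M^2$. By (4.8), $|\Lambda|\lesssim\nu E$, and so $|\lambda|\lesssim\tau^5E+\tau\delta$.

Substituting into (4.11) gives $\eta\lesssim\tau\delta+\tau^4(\eta+\delta)$, and thus $\eta\lesssim\tau\delta$. This contradicts the bound $\delta\lesssim\eta$ of Lemma 4.1(2). ∎

The next lemma rules out shortcuts. Its second case places no restriction on the length of the step.

**Lemma 4.4.** *Let $X,X'\in\widetilde\Omega$. Then $|s(X)-s(X')|\le1$ in each of the following cases.*

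1. *$\|X-X'\|\le2\tau$.*
2. *$X+D=\chi X'$ for some $\chi>0$ and some $D\perp X$ with $\langle\nabla\tilde f(X),D\rangle+\nu\|X+D\|_1\le\nu\|X\|_1$.*

*Proof.* Assume $\theta>0$. In both cases $\langle X,X'\rangle>0$, so $\theta'>0$ by Lemma 4.2. We show that $y(\mathsf x)y'(\mathsf x')\lesssim\tau$ for every conflicting pair. This product is then below $(20m)^{-2}$, and Lemma 3.1(3) gives the claim.

In case 1, the estimate follows from $\Pi(y)\lesssim\tau^3$ and $\|y-y'\|\le2\tau$.

In case 2, Lemma 4.2 gives $\|X-X'\|\lesssim1$. Hence $\chi=R_1^2/\langle X,X'\rangle=1+O^*(M^{-2})$. Using $\|w\|_1=\mathbf 1^Tw+2\|w_-\|_1$, the hypothesis becomes
$$
\Lambda(\theta,w)(\chi\theta'-\theta)+\big\langle\nabla_w\widehat G(\theta,w)+\nu(1-\theta)\mathbf 1,\ \chi w'-w\big\rangle+2\nu\chi\|w'_-\|_1\le2\nu\|w_-\|_1 .
$$
By Lemma 4.2 and $\nu/M^2=\tau^5$, this implies
$$
\langle\nabla G(w_+),\,w'_+-w_+\rangle\lesssim\tau^4 .
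$$
Split $G$ into its squares, the term $\delta T$, and the products $Q=\tau\Pi+4\sum p_{li}q_{li}$. At $w_+$, the first two parts have gradients $O^*(\tau^2)$ and $O^*(\tau^4)$. Also $\langle\nabla Q(w_+),w_+\rangle=2Q(w_+)\lesssim\tau^4$. Since $Q$ has nonnegative coefficients,
$$
\tau\,y(\mathsf x)y'(\mathsf x')\le\langle\nabla Q(w_+),w'_+\rangle\lesssim\tau^2 . \qquad ∎
$$

We now rescale to the unit sphere and collect what has been proved.

**Proposition 4.1.** *For every sufficiently large $m$ there are a normalized instance of (1.1) with $n=36m+7$, a point $x^\circ\in\mathcal M$, and a function*
$$
s:\ \Omega:=\{x\in\mathcal M: F(x)\le F(x^\circ)+\tau^{30}\}\to\{1,\dots,N\},\qquad s(x^\circ)=1,
$$
*such that the following hold for all $x,x'\in\Omega$.*

1. *$F(x)-F^*\le\tau^{28}$. If $s(x)\le N/2$, then $F(x)-F^*\ge\tau^{30}$.*
2. *If $s(x)<N$, then $\operatorname{res}(x)\ge\tau^{21}2^{-m}$.*
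3. *If $\|x-x'\|\le\tau^{11}$, then $|s(x)-s(x')|\le1$.*
4. *If $x'=\mathbf R_x(D)$ with $D\in\mathrm T_x\mathcal M$ satisfying (2.1), then $|s(x)-s(x')|\le1$.*

*Proof.* Let $W=\nu R_1\sqrt n$, which lies in $[\tau^{-25},\tau^{-26}]$. Define a symmetric matrix $H$ by $x^THx=\tilde f(R_1x)/W$. The matrix of $\tilde f$ has norm at most $\frac{\nu}{2M}(\sqrt n+1)+O^*(1)$, and $R_1\le1.1M$. Hence $\|H\|\le1$.

Take $A=(I-H)^{1/2}$ and $\mu=n^{-1/2}$. This instance is normalized, and on $\mathcal M$,
$$
F(x)=\frac{\Psi(R_1x)+\frac\nu2(M+S)}{W}-1. \tag{4.12}
$$
The shift from $H$ to $H-I$ affects neither $\operatorname{res}$ nor (2.1). Put $x^\circ=X^\circ/R_1$ and $s(x)=s(R_1x)$, noting that $R_1\Omega\subset\widetilde\Omega$. Residuals are divided by $\nu\sqrt n$ under this scaling. So (2) follows from Lemma 4.3, while (3) and (4) follow from Lemma 4.4.

By Lemmas 4.1(1) and 4.2, $\Psi=O^*(\tau^4)$ on $\widetilde\Omega$. This set contains the global minimizers, so the first part of (1) holds.

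For the second part, let $s(X)\le N/2$. Lemmas 4.2, 3.3 and 3.2 give
$$
\Psi(X)\ge\delta T(\bar y)-O^*(\tau^5)\ge\delta T(z_N)+\delta(N/2-1)-O^*(\tau^5).
$$
On the other hand, consider the point of $\mathcal S$ with $\theta>0$ whose $w$-part is the lift of $z_N$. By (4.7) and (4.9), its value is $\delta T(z_N)+O^*(\tau^5)$. Since $\delta(N/2-1)\ge2\tau^4$, the two values differ by at least $\tau^4$. Dividing by $W$ completes the proof. ∎

## 5 Complexity Analysis

### 5.1 Arbitrary Convex Models

**Theorem 5.1.** *There is an absolute constant $c$ such that, for every sufficiently large $m$, the instance of Proposition 4.1 has the following property. If $\|x_0-x^\circ\|\le n^{-c}$ and Assumption 2.1 holds, then*
$$
F(x_k)-F^*\ge n^{-c}\quad\text{and}\quad\operatorname{res}(x_k)\ge n^{-c}2^{-m}\qquad\text{for all } k\le2^m=2^{(n-7)/36}.
$$

*Proof.* Take $c=31c_0$, so that $n^{-c}\le\tau^{31}$. Then $F(x_0)\le F(x^\circ)+5\tau^{31}$, and all iterates lie in $\Omega$. By Proposition 4.1(3), $s(x_0)\le2$. By (2.1) and Proposition 4.1(4), $s(x_k)\le k+2\le N/2$ for $k\le2^m$. The conclusion follows from Proposition 4.1(1)–(2). ∎

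**Remark 2.** The theorem also covers the soft-thresholded power iteration. There $x_{k+1}$ minimizes the positively homogeneous function $l_k(z)=\langle\nabla f(x_k),z\rangle+h(z)$ over the unit ball. By (4.12), $l_k(x_k)\le F(x_k)<0$ on $\Omega$, so $\|x_{k+1}\|=1$. Optimality gives $l_k(z)\ge l_k(x_{k+1})\langle z,x_{k+1}\rangle$ for all $z$, and hence $\langle x_k,x_{k+1}\rangle>0$. The direction $V_k=x_{k+1}/\langle x_k,x_{k+1}\rangle-x_k$ then satisfies $\phi_k(V_k)\le\phi_k(0)$ with $\mathbb H_k=0$. Finally, $F(x_{k+1})\le F(x_k)$ because $f$ is concave.

### 5.2 Tightness of the $O(\epsilon^{-2})$ Bound

Under Assumption 2.2 the squared steplengths have a bounded sum. Crossing a valley therefore takes a number of iterations that is quadratic in its length.

**Lemma 5.1.** *Suppose Assumption 2.2 holds on a normalized instance. There is a constant $C$, depending only on $\kappa_1,\kappa_2,\sigma$ and $\ell$, such that*
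$$
\operatorname{res}(\mathbf R_{x_k}(V_k))\le C\|V_k\|\quad\text{for all }k,\qquad\sum_k\|V_k\|^2\le C\,(F(x_0)-F^*).
$$

*Proof.* Drop the index $k$ and let $x^+=\mathbf R_x(V)$. Since $x+V$ and $x^+$ have the same signs, $\partial h(x+V)=\partial h(x^+)$. The optimality condition of (1.2) is
$$
\mathrm{Proj}_x(\nabla f(x)+\xi)=-\mathbb HV\qquad\text{for some }\xi\in\partial h(x^+). \tag{5.1}
$$
For the other subproblem in (A.3), the chain rule gives the same equation with $\mathrm{Proj}_{x^+}\xi/\|x+V\|$ in place of $\xi$. Since $\|\mathrm{Proj}_{x^+}-\mathrm{Proj}_x\|\le\|V\|$, in both cases
$$
\|\mathrm{Proj}_x(\nabla f(x)+\xi)\|\le(\kappa_2+2)\|V\|.
$$
Replacing $x$ by $x^+$ on the left adds at most $9\|V\|$. This proves the first claim.

For $\ell=0$, the second claim follows by summing (A.2). Let $\ell>0$, so that each $V_k$ solves (1.2). We first show that
$$
\|V_{k+1}\|\le C_1\|V_k\| \tag{5.2}
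$$
with $C_1$ depending only on $\kappa_1$ and $\kappa_2$. Let primes denote iteration $k+1$. Write (5.1) as $\xi=\lambda x-\nabla f(x)-\mathbb HV$, where $|\lambda|\le5$. Since $\|x'-x\|\le\|V\|$,
$$
\xi'-\xi=(\lambda'-\lambda)x'-\mathbb H'V'+O(\|V\|).
$$
The vector $d=(x'+V')-(x+V)$ satisfies $d=V'+O(\|V\|)$ and
$$
\langle x',d\rangle=\tfrac12\|x'-x\|^2-\langle x'-x,V\rangle=O(\|V\|^2).
$$
Monotonicity of $\partial h$ now gives
$$
0\le\langle\xi'-\xi,d\rangle\le-\kappa_1\|V'\|^2+O(\|V\|\|V'\|+\|V\|^2),
$$
which proves (5.2).

Let $\Delta=F(x_0)-F^*$. By (A.2), $F(x_k)\le F(x_0)$ and $\sigma\|V_k\|^2\le\Delta$ for each $k$. Fix $K$, and follow the maximizing indices in (A.2) backwards. This gives $K=k_0>k_1>\dots>k_J=0$, with gaps at most $\ell+1$, such that
$$
\sigma\sum_{i<J}\|V_{k_i-1}\|^2\le\sum_{i<J}\big(F(x_{k_{i+1}})-F(x_{k_i})\big)\le\Delta .
$$
Every $k$ with $\ell\le k<K$ comes at most $\ell$ steps after some index $k_i-1$. Apply (5.2) to these $k$, and bound the first $\ell$ terms individually. We obtain $\sum_{k<K}\|V_k\|^2\le C\Delta$. ∎

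**Theorem 5.2.** *There is an absolute constant $c$ with the following property. Fix $\kappa_1,\kappa_2,\sigma$ and $\ell$. For every sufficiently small $\epsilon>0$ there are a normalized instance of (1.1) with $n\le36\log_2(1/\epsilon)+7$ and a point $x^\circ\in\mathcal M$, both depending only on $\epsilon$, such that every sequence satisfying Assumption 2.2 with $\|x_0-x^\circ\|\le n^{-c}$ has*
$$
\|V_k\|>\epsilon\qquad\text{for all }\ k<\frac{\epsilon^{-2}}{(\log_2(1/\epsilon))^{c}} .
$$

*Proof.* Let $m$ be the largest integer with $\epsilon\le m^{-31c_0}2^{-m}=\tau^{31}2^{-m}$, and take the instance of Proposition 4.1. Then $m\le\log_2(1/\epsilon)$. For a suitable absolute $c\ge31c_0$, maximality gives $4^m\ge\epsilon^{-2}/(\log_2(1/\epsilon))^c$. If $\epsilon$ is small, the constant of Lemma 5.1 satisfies $C\le1/\tau$.

Suppose that $\|V_K\|\le\epsilon$, and let $x^+=\mathbf R_{x_K}(V_K)$. The points $x_0,\dots,x_K,x^+$ have objective values at most $F(x^\circ)+10\tau^{31}$, so they lie in $\Omega$. Lemma 5.1 gives $\operatorname{res}(x^+)\le\tau^{30}2^{-m}$. By Proposition 4.1(2), $s(x^+)=N$. Lemma 5.1 and Proposition 4.1(1) also give
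$$
\sum_k\|V_k\|^2\le\tau^{27}.
$$

In particular, all steps are shorter than $\tau^{11}$. By Proposition 4.1(3), the stage changes by at most one per step. Since $s(x_0)\le2$, it takes each of the values $2,4,\dots,N$ in this order. By the same statement, points whose stages differ by two are more than $\tau^{11}$ apart. Therefore
$$
\sum_{k<K}\|V_k\|\ge(N/2-1)\tau^{11}-\epsilon\ge2^m\tau^{11}.
$$
The Cauchy–Schwarz inequality yields $K\tau^{27}\ge4^m\tau^{22}$, and so $K\ge4^m$. ∎

## 6 Conclusion

For normalized one-component sparse PCA, the worst-case iteration complexity of ARPQN is $\epsilon^{-2}$ up to logarithmic factors, by Theorem 5.2 and [1, Theorem 3.3]. The same lower bound holds for ARPN with exact Hessians, and it is attained in dimension $O(\log(1/\epsilon))$. Theorem 5.1 shows that no positive semidefinite choice of $\mathbb H_k$ in (1.2) removes the exponential dependence on the dimension under Assumption 2.1.

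These are worst-case statements. The data are tuned to exponential precision, and the initial points belong to the construction. We make no claim about random or spectral initialization, about the methods of [5, 6], or about augmented Lagrangian methods. The instances have $r=1$, which suffices to show that the general upper bound is tight; we have not treated a prescribed $r>1$.
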